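# Blind Cones: A Sharp Ensemble-Size Threshold for Far-Away OOD Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Ulmer and Cinà proved that four uncertainty metrics of a finite ensemble of ReLU classifiers converge when one input feature is scaled to infinity, under a non-degeneracy assumption. Their theorem leaves the value of the limit open, although this value decides whether out-of-distribution (OOD) inputs are detected.

We prove convergence along every ray, without non-degeneracy, for arbitrary posteriors, all continuous metrics, and architectures that include GELU networks and transformers. We then give a sharp condition that forces the limit to be zero. Suppose the first layers of $K$ rectifier networks carry independent Gaussian noise in $d$ input dimensions. If an explicit measure of their diversity is below $(1-\varepsilon)d$, then with high probability all members become certain of the same class on an open cone of directions. The threshold does not depend on width or depth, and its constant is optimal. In the balanced two-class case it is $K=2d$.

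## 1 Introduction

A common safeguard for a deployed classifier is to reject inputs whose uncertainty exceeds a threshold. The least one can ask is that all sufficiently remote inputs are rejected. A single ReLU network generically fails this test (Hein et al., 2019). Ensembles and Bayesian averages might pass it, because overconfident members can still contradict each other.

Theorem 1 of Ulmer and Cinà (2021) shows that the uncertainty of a ReLU ensemble stabilizes along coordinate directions. However, a score that stabilizes at a high value can be a good detector. To establish failure one must find directions in which all members agree. The contributions of this paper, collected in Theorem 1, are the following:

1. We prove convergence without restrictions on the direction, the Jacobians or the posterior. This answers the two questions of Ulmer and Cinà about GELU activations and general families of metrics.
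2. We show that, below an explicit level of diversity, the limit is zero on an open cone. A non-asymptotic version has exponentially small failure probability. This addresses their question of how the limit depends on diversity.
3. We show that this level is optimal. Just above it, there are ReLU ensembles whose uncertainty stays bounded away from zero on all remote inputs.

The first item follows quickly from known tools. The main work is in the second, where we prove that no family of decision regions makes agreement asymptotically harder than half-spaces of the same Gaussian measure do.

## 2 Related Work

Hein et al. (2019) treat one ReLU network and almost every direction. Ulmer and Cinà (2021) treat finite ensembles and coordinate directions. Kristiadi et al. (2020) bound the limiting confidence of binary Gaussian ReLU classifiers away from one, using linearization and the probit approximation. Kristiadi et al. (2021) and Meinke et al. (2022) modify the model to obtain uniform predictions at infinity. To our knowledge, no earlier result determines how many members are needed to avoid overconfidence in all directions at once.

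Our convergence proof uses o-minimality, which Ji and Telgarsky (2020) and Kratsios et al. (2026) apply to networks for other purposes. Our examples use the fact that first-layer weights orthogonal to the data are not informed by them. This was exploited by Izmailov et al. (2021) for posteriors and by Melamed et al. (2023) for gradient descent.

For linear members, agreement is the spherical perceptron problem. Its threshold is due to Wendel (1962) and Cover (1965) at zero margin. At positive margin it was predicted by Gardner (1988) and proved by Shcherbina and Tirozzi (2003) and Stojnic (2013). A recent formula gives the positive-temperature free energy for a fixed bounded continuous potential (OpenAI, 2026). Our setting requires hard constraints that have unbounded dimension and vary with the direction.

We compare such constraints with half-spaces by extending the noise stability inequalities of Borell (1985), Isaksson and Mossel (2012) and Neeman (2014), using stochastic calculus in the style of Eldan (2015). We also use Talagrand's positivity principle (Panchenko, 2007). Exchanging constraints while expanding a logarithm follows Franz and Leone (2003), and truncating that logarithm follows Talagrand (2011).

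## 3 Preliminaries

### 3.1 Notation

We write $\mathbb S$ for the unit sphere of $\mathbb R^d$, $\mathbb S_+$ for its points with non-negative coordinates, and $\sigma$ for the uniform probability measure on $\mathbb S$. Inequalities between vectors hold coordinatewise, and $z_\pm=\max(\pm z,0)$. The standard Gaussian measure is $\gamma$, and $\Phi$ is the standard normal distribution function. For $\alpha\in(0,\frac12]$ and $\xi\sim\mathcal N(0,1)$, put

$$\tau(\alpha)=\Phi^{-1}(1-\alpha),\qquad \psi(\alpha)=\mathbb E\,(\xi+\tau(\alpha))_+^2 .$$

Then $\frac12=\psi(\frac12)\le\psi(\alpha)\le1+\tau(\alpha)^2\le2\log(1/\alpha)$.

### 3.2 Out-of-Distribution Data

We move an input $x\in\mathbb R^D$ along a ray $x+tv$ with $t\to\infty$. Scaling one feature is the case where $v$ is parallel to a coordinate axis. Scaling the whole input is the case $v=x$.

### 3.3 Uncertainty Metrics

A network $f_\theta:\mathbb R^D\to\mathbb R^C$ predicts $p_\theta(x)=\operatorname{softmax}(f_\theta(x))$, which we assume to be measurable in $\theta$. Let $q$ be any distribution over $\theta$. For an ensemble, $q$ is uniform on the $K$ members.

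An *uncertainty metric* $U$ is a weakly continuous function of a probability measure on the simplex. We write $U(x)$ for its value at the law of $p_\theta(x)$ under $q$. It is *grounded* if it vanishes on the point mass at each vertex $e_c$. With $\mathbb H$ denoting entropy, the four *standard metrics* of Ulmer and Cinà are

$$1-\max_c\mathbb E_q p_c,\qquad \frac1C\sum_c\operatorname{Var}_q p_c,\qquad \mathbb H[\mathbb E_qp],\qquad \mathbb H[\mathbb E_qp]-\mathbb E_q\mathbb H[p].$$

All four are weakly continuous and grounded.

### 3.4 Additional Definitions

**Definition 1.** A network is *tame* if it is a finite composition of real constants, arithmetic operations, roots, $\exp$, $\log$, $\operatorname{erf}$, and case distinctions by inequalities.

This allows ReLU, GELU, SiLU, tanh, layer normalization and attention.

**Definition 2.** A *rectifier network* consists of affine maps, skip connections, max-pooling, and activations $\phi$ within bounded distance of some $\phi^\infty(z)=az_+-bz_-$. Its *recession map* $f^\infty$ is obtained by deleting all biases and replacing each $\phi$ by $\phi^\infty$. The network *votes for $c$ along $v$* if $f^\infty(v)_c>f^\infty(v)_{c'}$ for all $c'\ne c$. A *blind cone* of an ensemble is a non-empty open cone along which all members vote for one class.

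ReLU, leaky ReLU, GELU, SiLU, ELU and softplus all qualify as activations.

**Definition 3.** An ensemble has *Gaussian slack $d$* if its members are

$$f^{(k)}(x)=F_k(W_kx),\qquad W_k=M_k+S_kG_kP .$$

Here the $F_k$ are rectifier networks, $M_k$ and $S_k$ are arbitrary matrices, and $P\in\mathbb R^{d\times D}$ has rank $d$ and pseudoinverse $P^+$. The $G_k\in\mathbb R^{n_k\times d}$ are independent standard Gaussian matrices. The other ingredients may be random if they are independent of the $G_k$, and in that case we condition on them.

Numbers $\alpha_k\in(0,\frac12]$ are *vote levels* if, for some Borel map $c:\mathbb S\to\{1,\dots,C\}$,

$$\Pr\big(f^{(k)}\text{ votes for }c(u)\text{ along }P^+u\big)\ge\alpha_k\qquad\text{for all }k\text{ and }u .$$

The corresponding *diversity* is $\Delta=\sum_k\psi(\alpha_k)$.

Each vote probability concerns one member and one direction, and a small level costs only logarithmically. Section 6 exhibits this structure in trained and Bayesian ensembles.

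## 4 Convergence and Agreement of Predictions on OOD

We first show that every member converges, then identify its limit through its vote, and finally find a direction in which all votes coincide.

**Proposition 1 (Convergence of predictions).** *If $f_\theta$ is tame, then $p_\theta(x+tv)$ converges as $t\to\infty$, for all $x$ and $v$.*

*Proof.* The real field expanded by $\exp$ and $\operatorname{erf}$ is o-minimal, since both functions are Pfaffian (Wilkie, 1999). Each coordinate of $t\mapsto p_\theta(x+tv)$ is definable in this structure. By the monotonicity theorem, a definable function of one variable is eventually monotone (van den Dries, 1998, Chapter 3). The coordinates are bounded, so they converge. ∎

The next lemma is a standard refinement of the argument of Hein et al.

**Lemma 1.** *Let $f$ be a rectifier network, $\|x_n\|\to\infty$ and $x_n/\|x_n\|\to v$. If $f^\infty(v)_c<f^\infty(v)_{c'}$, then $p(x_n)_c\to0$. In particular, $p(x_n)\to e_c$ if $f$ votes for $c$ along $v$. The vectors along which $f$ votes for $c$ form an open cone.*

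*Proof.* Each layer is within bounded distance of its recession layer, which is Lipschitz and positively homogeneous. By induction over the layers, $f-f^\infty$ is bounded and $f^\infty$ is Lipschitz and positively homogeneous. Hence $f(x_n)/\|x_n\|\to f^\infty(v)$. Now use $p_c\le\exp(f_c-f_{c'})$. The last claim follows from continuity and homogeneity of $f^\infty$. ∎

Agreement rests on the following statement about arbitrary sets.

**Proposition 2 (Simultaneous constraints).** *Let $G_k\in\mathbb R^{n_k\times d}$, $k\le K$, be independent standard Gaussian matrices. Let $A_k\subset\mathbb S\times\mathbb R^{n_k}$ be Borel sets whose sections satisfy $\gamma(A_k(u))\ge\alpha_k\in(0,\frac12]$ for all $u$. Put $\Delta=\sum_k\psi(\alpha_k)$ and*

$$\pi=\Pr\big(\text{no }u\in\mathbb S\text{ satisfies }G_ku\in A_k(u)\text{ for all }k\big).$$

*(a) We have $\pi\le\exp\big(-\frac12(\sqrt{d/2}-\sqrt\Delta-1)_+^2\big)$.*

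*(b) For $\varepsilon\in(0,1)$ and $\alpha_0\in(0,\frac12]$ there is a sequence $\eta_d\to0$, depending only on $\varepsilon$ and $\alpha_0$, such that $\pi\le\eta_d$ whenever $\Delta\le(1-\varepsilon)d$ and $\min_k\alpha_k\ge\alpha_0$.*

The proof occupies Appendices A.1–A.4. Its idea is to exchange the constraints, one at a time, with half-space constraints $\langle g_k,u\rangle>\tau(\alpha_k)$. Among directions with non-negative inner products, a half-space is the constraint most likely to exclude all of them together. Applying this on $\mathbb S_+$ gives (a), at the price of half the dimension. To recover the other half, we tilt $\sigma$ so that negative inner products become rare, and bound the damage done by those that remain.

## 5 Limits of Uncertainty Estimation Metrics

Limits of individual predictions carry over to every metric.

**Lemma 2 (Aggregation).** *If $p_\theta(x+tv)\to p_\theta^\infty$ for $q$-almost every $\theta$, then $U(x+tv)$ converges to the value of $U$ at the law of $p_\theta^\infty$.*

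*Proof.* Almost sure convergence implies weak convergence of the laws, and $U$ is weakly continuous. ∎

The last ingredient, proved in Appendix A.5, shows that disagreement can survive in every direction.

**Lemma 3 (Persistent disagreement).** *For $\alpha\in(0,\frac12]$ and $\varepsilon>0$ there is $\delta>0$ with the following property. Whenever $K\psi(\alpha)\ge(1+\varepsilon)d$, there is an ensemble of $K$ ReLU networks on $\mathbb R^d$, with Gaussian slack $d$ and vote levels $\alpha$, such that with probability tending to one as $d\to\infty$ all four standard metrics satisfy*

$$\liminf_{\|x\|\to\infty}U(x)\ge\delta .$$

*Three classes suffice, and two suffice if $\alpha=\frac12$.*

We can now state the main result.

> **Theorem 1 (Uncertainty level in the limit).**
>
> **(i) Convergence.** For tame networks, any distribution $q$ and any uncertainty metric $U$, the score $U(x+tv)$ converges as $t\to\infty$ for all $x,v\in\mathbb R^D$.
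>
> **(ii) Zero limit.** An ensemble with Gaussian slack $d$ and diversity $\Delta$ has a blind cone with probability at least
> $$1-\exp\Big(-\tfrac12\big(\sqrt{d/2}-\sqrt\Delta-1\big)_+^2\Big).$$
> For every $v$ in a blind cone, every $x$ and every grounded metric, $U(x+tv)\to0$.
>
> **(iii) Threshold.** If $\Delta\le(1-\varepsilon)d$ and all vote levels are at least $\alpha_0>0$, a blind cone exists with probability at least $1-\eta_d$. Here $\eta_d\to0$ depends only on $\varepsilon$ and $\alpha_0$.
>
> **(iv) Optimality.** For every fixed common vote level $\alpha$ and $\Delta=K\psi(\alpha)\ge(1+\varepsilon)d$, there are ReLU ensembles with Gaussian slack $d$ whose four standard metrics are bounded away from zero outside a bounded set, with probability tending to one as $d\to\infty$.

*Proof.* Part (i) follows from Proposition 1 and Lemma 2.

For (ii) and (iii), note that $W_kP^+u=M_kP^+u+S_kG_ku$. Define

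$$A_k(u)=\{z:\ F_k^\infty(M_kP^+u+S_kz)\text{ has its unique largest coordinate at }c(u)\}.$$

These are the sections of a Borel set. Member $k$ votes for $c(u)$ along $P^+u$ exactly when $G_ku\in A_k(u)$, so $\gamma(A_k(u))\ge\alpha_k$. Proposition 2 gives a unanimous direction with the stated probabilities. By Lemma 1, this direction lies in a blind cone, along which all predictions tend to one vertex. Lemma 2 gives the limit zero.

Part (iv) is Lemma 3. ∎

Part (i) contains Theorem 1 of Ulmer and Cinà. We have not used their route through vanishing input gradients, because the gradient need not vanish. For $f(x)=(x_1+x_2,\;x_1+2x_2)$ the Jacobian has no zero entries, yet $\nabla p_1$ is a non-zero constant as $x_1\to\infty$.

## 6 Examples

**A Bayesian first layer.** Draw $K$ first layers from a matrix normal distribution with non-singular input covariance, as in a Kronecker-factored Laplace approximation. Let the members share all other parameters. The slack is then $d=D$, whatever the training data are.

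Suppose that in every direction the largest recession logit is tied with probability at most $\chi<1$. The members are identically distributed, so choosing the most probable vote as $c(u)$ gives vote levels $(1-\chi)/C$. For fixed $C$ and $\chi$, a blind cone therefore exists with probability tending to one when

$$K\le\frac{(1-\varepsilon)D}{\psi\big((1-\chi)/C\big)} .$$

With two classes and no ties, this covers **every $K\le(2-\varepsilon)D$**, for any mean, covariance, width and depth. The linear classifiers of Appendix A.5 show that the constant $2$ is optimal.

For those classifiers, the exact Gaussian average has confidence $\frac12$ everywhere. A confidence bound for the average, in the spirit of Kristiadi et al. (2020), thus need not pass to a fixed Monte Carlo sample.

**Trained deep ensembles.** Let the training inputs span a subspace of codimension $d$. With $n$ training points, $d\ge D-n$. Let the rows of $P$ be an orthonormal basis of the orthogonal complement. Initialize dense first layers with i.i.d. centred Gaussian entries, independently of each other and of the remaining parameters. Train all layers by SGD on a fixed schedule, allowing momentum and weight decay.

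The data loss does not depend on $W_kP^\top$. Training therefore only multiplies this block by a deterministic scalar, which we assume is non-zero, and leaves it independent of the other parameters. The ensemble has slack $d$. For the same reason, so do independent samples from the exact posterior when the first layer has an independent centred isotropic Gaussian prior.

In both cases $M_kP^+=0$. The probability that member $k$ votes for a class is then the same for all $u$, and can be estimated by feeding Gaussian noise to $F_k^\infty$. For example, take $d=1000$ and $K=10$, and suppose some class has probability at least $10^{-3}$ under every member. Then $\Delta<106$, and (ii) gives a blind cone with probability above $1-e^{-60}$.

Sometimes symmetry determines the vote levels. Take two classes and one hidden layer of $m$ ReLU units. Freeze the output weights of the logit difference, half at $+1$ and half at $-1$. Ties have probability $2^{-m}$, so $\alpha_k=\frac12(1-2^{-m})$ for any labels and any training time. As $m$ and $d$ grow, (iii) covers all $K\le(2-\varepsilon)d$.

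## 7 Discussion

Convergence of uncertainty scores is a general consequence of tameness, and by (iv) it does not imply that detection fails. A blind cone does imply failure: every positive rejection threshold accepts inputs arbitrarily far from the data. At fixed vote levels, avoiding such a cone requires a number of members linear in the slack, however large the networks are.

Parts (ii) and (iii) are worst-case statements. The cone may have a very small solid angle, and we give no algorithm for finding it. They also require independent Gaussian randomness in the first layer. We have not established this structure for dropout masks, convolutional first layers, training with Adam, or SGD on data of full rank, although part (i) applies to all of these. Thresholds for those settings, and for discrete features, remain open.

## A Additional Proofs

### A.1 Comparison with Half-Spaces

When $Q=R$ has non-negative entries, the following is Neeman's inequality. We also need negative correlations.

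**Lemma 4.** *Let $R$ and $Q$ be $r\times r$ correlation matrices such that each pair $i<j$ satisfies either $Q_{ij}\ge|R_{ij}|$ or $Q_{ij}=R_{ij}<0$. Let $(X_1,\dots,X_r)\sim\mathcal N(0,R\otimes I_n)$ and $\zeta\sim\mathcal N(0,Q)$. If $\tau\in\mathbb R$ and the Borel sets $E_i\subset\mathbb R^n$ satisfy $\gamma(E_i)\le\Phi(\tau)$, then*

$$\Pr(X_i\in E_i\ \forall i)\le\Pr(\zeta_i\le\tau\ \forall i)+\tfrac12\sum_{i<j}(Q_{ij})_- .$$

*Proof.* Enlarge the sets so that $\gamma(E_i)=\Phi(\tau)$.

We may assume that $Q$ is non-singular. Indeed, replacing $R,Q$ by $(1-\eta)R+\eta I$ and $(1-\eta)Q+\eta I$ preserves the hypothesis. It amounts to replacing each $X_i$ by $\sqrt{1-\eta}\,X_i+\sqrt\eta\,X_i'$ with independent standard Gaussian $X_i'$, and likewise each $\zeta_i$. As $\eta\to0$, all indicators converge in $L^2$ by strong continuity of the Ornstein–Uhlenbeck semigroup.

Write $X_i=X_i(1)$ for Brownian motions with joint covariance $tR\otimes I_n$ and filtration $\mathcal F_t$. For $t<1$ let

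$$Y_i(t)=\Phi^{-1}\big(\Pr(X_i(1)\in E_i\mid\mathcal F_t)\big).$$

This is a smooth function of $(t,X_i(t))$, and $Y_i(0)=\tau$. Let $b_i$ be its spatial gradient. Since $\Phi(Y_i)$ is a martingale, Itô's formula gives

$$dY_i=\langle b_i,dX_i\rangle+\tfrac12Y_i\|b_i\|^2dt,\qquad d[Y_i,Y_j]=R_{ij}\langle b_i,b_j\rangle\,dt .$$

Put $H(y)=\Pr(\zeta\le y)$. Conditioning on $\zeta_i$ gives

$$\partial_iH=\Phi'(y_i)\Pr(\zeta_j-Q_{ij}\zeta_i\le y_j-Q_{ij}y_i\ \ \forall j\ne i).$$

Differentiating again yields $\partial_{ii}H=-y_i\partial_iH-\sum_{j\ne i}Q_{ij}\partial_{ij}H$. The drift of $H(Y)$ is therefore

$$-\tfrac12\sum_{i<j}\partial_{ij}H(Y)\,T_{ij},\qquad T_{ij}=Q_{ij}(\|b_i\|^2+\|b_j\|^2)-2R_{ij}\langle b_i,b_j\rangle .$$

For $H^{ij}(y)=\Pr(\zeta_i\le y_i,\ \zeta_j\le y_j)$, the same computation gives drift $-\frac12\partial_{ij}H^{ij}(Y)\,T_{ij}$. Moreover $0\le\partial_{ij}H\le\partial_{ij}H^{ij}$, because $\partial_{ij}H$ is the bivariate density $\partial_{ij}H^{ij}$ times a conditional probability.

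If $Q_{ij}\ge|R_{ij}|$, then $T_{ij}\ge0$. For the set $\mathcal J$ of remaining pairs, $T_{ij}=Q_{ij}\|b_i-b_j\|^2\le0$. Consequently

$$H(Y)-\sum_{(i,j)\in\mathcal J}H^{ij}(Y)$$

has non-positive drift. It is bounded, so it is a supermartingale.

As $t\to1$, almost surely $Y_i\to+\infty$ if $X_i\in E_i$, and $Y_i\to-\infty$ otherwise. Bounded convergence gives

$$\Pr(X_i\in E_i\ \forall i)-\Pr(\zeta_i\le\tau\ \forall i)\le\sum_{(i,j)\in\mathcal J}\big[\Pr(X_i\in E_i,X_j\in E_j)-\Pr(\zeta_i\le\tau,\zeta_j\le\tau)\big].$$

Functions of two $\rho$-correlated standard Gaussian vectors have correlation at most $|\rho|$ in absolute value. This is Gebelein's inequality, which follows from the Hermite expansion. Indicators have variance at most $\frac14$, so both probabilities in each bracket are within $|Q_{ij}|/4$ of $\Phi(\tau)^2$. ∎

We apply this with $X_i=Gu_i$, where $G$ is a standard Gaussian matrix and $u_i\in\mathbb S$. Taking $Q=R$ gives, for $g\sim\mathcal N(0,I_d)$,

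$$\Pr(Gu_i\in E_i\ \forall i)\le\Pr(\langle g,u_i\rangle\le\tau\ \forall i)+\tfrac12\sum_{i<j}\langle u_i,u_j\rangle_- .\tag{1}$$

Next suppose $\tau\le\tau_0$ and $|\langle u_i,u_j\rangle|\le\rho$ for $i\ne j$, where $\rho\in(0,1)$. Take $\zeta_i=\sqrt\rho\,\xi_0+\sqrt{1-\rho}\,\xi_i$ with independent standard normal $\xi_0,\dots,\xi_r$. Splitting on whether $\max_{i\ge1}\xi_i\le\sqrt{\log r}$ gives

$$\Pr(Gu_i\in E_i\ \forall i)\le\Phi\big(\sqrt{\log r}\big)^r+\Phi\Big(\frac{\tau_0-\sqrt{(1-\rho)\log r}}{\sqrt\rho}\Big)\le Br^{-\kappa},\tag{2}$$

where $B,\kappa>0$ depend only on $\rho$ and $\tau_0$.

### A.2 The Linear Problem

Parts (a) and (b) below use the Gaussian comparison approach of Stojnic (2013).

**Lemma 5.** *Let $\Gamma\in\mathbb R^{K\times d}$ be standard Gaussian, $\boldsymbol\tau\in[0,\infty)^K$, and $\Delta=\Delta(\boldsymbol\tau)=\mathbb E\|(\boldsymbol\tau+\xi)_+\|^2$ with $\xi\sim\mathcal N(0,I_K)$.*

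*(a) The probability that no $u\in\mathbb S$ has $\Gamma u>\boldsymbol\tau$ is at most $\exp(-\frac12(\sqrt d-\sqrt\Delta-1)_+^2)$. The same holds for $\mathbb S_+$, with $\sqrt{d/2}$ in place of $\sqrt d$.*

*(b) The probability that some $u\in\mathbb S$ has $\Gamma u\ge\boldsymbol\tau$ is at most $\exp(-\frac12(\sqrt\Delta-\sqrt d-1)_+^2)$.*

*(c) If $\Delta\le(1-\varepsilon)d$ and $\max_k\tau_k\le\tau_0$, then $\sigma\{u:\Gamma u>\boldsymbol\tau\}\ge e^{-L_0d}$ with probability $1-o(1)$ as $d\to\infty$. Both $L_0$ and the error term depend only on $\varepsilon$ and $\tau_0$.*

*Proof.* Gordon's inequality (Gordon, 1988) states that, for $x,y$ ranging over compact sets of unit vectors and continuous $b$,

$$\mathbb E\min_x\max_y[\langle x,\Gamma y\rangle+b(x,y)]\ge\mathbb E\min_x\max_y[\langle\xi,x\rangle+\langle g,y\rangle+b(x,y)],$$

where $\xi$ and $g$ are independent standard Gaussian vectors. We also use that a 1-Lipschitz function of a standard Gaussian has variance at most 1, and falls $t$ below its mean with probability at most $e^{-t^2/2}$.

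Let $\lambda$ range over the non-negative unit vectors of $\mathbb R^K$, and put $V=\max_\lambda\langle\lambda,\boldsymbol\tau+\xi\rangle$. Then $V_+=\|(\boldsymbol\tau+\xi)_+\|$, $\mathbb EV\ge0$ and $\operatorname{Var}V\le1$. Hence

$$\sqrt\Delta-1\le\mathbb EV\le\sqrt\Delta .$$

Similarly, $w(\mathcal T)=\mathbb E\max_{u\in\mathcal T}\langle g,u\rangle$ satisfies $w(\mathbb S)\ge\sqrt d-1$ and $w(\mathbb S_+)\ge\sqrt{d/2}-1$.

(a) Let $\mathcal T\in\{\mathbb S,\mathbb S_+\}$. The function $\min_\lambda\max_{u\in\mathcal T}\langle\lambda,\Gamma u-\boldsymbol\tau\rangle$ is 1-Lipschitz in $\Gamma$ and has mean at least $w(\mathcal T)-\sqrt\Delta$. When it is positive, the separation theorem gives $y\in\operatorname{conv}\mathcal T$ with $\Gamma y>\boldsymbol\tau\ge0$. Then $y/\|y\|\in\mathcal T$ is a solution. Concentration gives the bound.

(b) The function $\min_{u\in\mathbb S}\max_\lambda\langle\lambda,\boldsymbol\tau-\Gamma u\rangle$ is 1-Lipschitz and has mean at least $\sqrt\Delta-1-\sqrt d$. When it is positive there is no solution.

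(c) Note that $K\le2\Delta\le2d$. Put $\eta=\varepsilon/(8\tau_0+8)$ and $\boldsymbol\tau'=(1+\eta)\boldsymbol\tau+\eta\mathbf 1$. Then

$$\sqrt{\Delta(\boldsymbol\tau')}\le\sqrt\Delta+\|\boldsymbol\tau'-\boldsymbol\tau\|\le(1-\varepsilon/4)\sqrt d .$$

By (a), with probability $1-o(1)$ some $u_0\in\mathbb S$ has $\Gamma u_0>\boldsymbol\tau'$. Since $\mathbb E\|\Gamma\|_{\rm op}\le\sqrt K+\sqrt d$, we also have $\|\Gamma\|_{\rm op}\le3\sqrt d$ with probability $1-o(1)$.

On these events, for $\|y\|\le\eta/2$ the integer vector $\lfloor\Gamma y/\eta\rfloor$ has $\ell_1$-norm at most $5d$. There are at most $2^K\binom{5d+K}{K}\le2^{9d}$ such vectors. One level set therefore fills at least a fraction $2^{-9d}$ of this ball. A translate of it lies in

$$\mathcal Y=\{y:\ \|y\|\le\eta,\ \|\Gamma y\|_\infty\le\eta\}.$$

For $y\in\mathcal Y$ we have $\|u_0+y\|\le1+\eta$ and $\Gamma(u_0+y)>(1+\eta)\boldsymbol\tau$, so the normalization of $u_0+y$ is a solution. Comparing volumes inside the ball of radius $1+\eta$ gives

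$$\sigma\{u:\Gamma u>\boldsymbol\tau\}\ge2^{-9d}\Big(\frac{\eta}{2+2\eta}\Big)^d .\qquad∎$$

### A.3 Proof of Proposition 2(a)

Let $\tau_k=\tau(\alpha_k)$, and let $g_k$ be the rows of an independent standard Gaussian matrix $\Gamma$. Call $G_ku\in A_k(u)$ the $k$-th *original* constraint, and $\langle g_k,u\rangle>\tau_k$ the $k$-th *linear* constraint. The complements $A_k(u)^c$ have Gaussian measure at most $\Phi(\tau_k)$, so (1) and (2) apply to them.

Fix a finite set $\mathcal T\subset\mathbb S_+$, and replace the original constraints by the linear ones in turn. At step $k$, condition on the other constraints, and let $u_1,\dots,u_r$ be the points of $\mathcal T$ that satisfy them. Their inner products are non-negative. By (1), the replacement cannot decrease the probability that all of them are excluded. Thus

$$\pi\le\Pr(\text{no }u\in\mathcal T\text{ has }\Gamma u>\boldsymbol\tau).$$

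Let $\mathcal T$ increase to a countable dense subset of $\mathbb S_+$. The linear solution set is open, so the right side tends to the probability bounded in Lemma 5(a). ∎

### A.4 Proof of Proposition 2(b)

We use the following published result.

**Positivity principle** (Panchenko, 2007, Theorem 1). *Let*

$$h(u)=s\sum_{p\ge1}2^{-p}x_p\sum_{i_1,\dots,i_p}g_{i_1\dots i_p}u_{i_1}\cdots u_{i_p},$$

*with independent uniform $x_p\in[0,1]$ and standard normal $g_{i_1\dots i_p}$. For a probability measure $\nu$ on $\mathbb S$, let $\nu_h$ be the probability measure proportional to $e^h\nu$. For every $\varepsilon'>0$ there is $s$, independent of $d$ and $\nu$, such that*

$$\mathbb E\,\nu_h^{\otimes2}\{\langle u,u'\rangle\le-\varepsilon'\}\le\varepsilon' .$$

In particular $\mathbb E\int\langle u,u'\rangle_-\,d\nu_h^{\otimes2}\le2\varepsilon'$. Given the $x_p$, the process $h$ is centred Gaussian with variance at most $s^2$.

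**Constants.** Put $\tau_0=\tau(\alpha_0)$ and take $L_0$ from Lemma 5(c). Fix an arbitrary $L>0$, and make the following choices in order.

1. Choose $\rho\in(0,1)$ such that $\sigma^{\otimes2}\{|\langle u,u'\rangle|>\rho\}\le e^{-(2L+3)d}$ for all $d\ge2$. This is possible because the left side is at most $(1-\rho^2)^{(d-1)/2}$.
2. Take $B,\kappa$ from (2), and choose an integer $r_0\ge2$ with $B\sum_{r>r_0}r^{-1-\kappa}\le1$.
3. Take $h$ from the positivity principle with $\varepsilon'=r_0^{-2}$, independent of all constraints.

The constants $\rho,B,\kappa,r_0,s$ do not depend on $d$. Finally, put $\omega=e^{-Ld}$ and $J=\lceil e^d\rceil$.

Let $Z_k$ be the integral of $e^h\,d\sigma$ over the points that satisfy the original constraints $1,\dots,k$ and the linear constraints $k+1,\dots,K$. Let $Z_*=\int_{\mathbb S}e^h\,d\sigma$. We claim that, once $d$ is large in terms of $L$ and $\alpha_0$,

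$$\mathbb E\log(Z_{k-1}+\omega)-\mathbb E\log(Z_k+\omega)\le3\qquad\text{for every }k.\tag{3}$$

**One exchange.** Condition on $h$ and on all constraints except the $k$-th. Let $\mathcal O$ be the set satisfying those other constraints, and let $Z=\int_{\mathcal O}e^h\,d\sigma$. If $Z=0$, the two logarithms coincide, so this case contributes nothing.

Otherwise let $\mu=Z^{-1}\mathbf 1_{\mathcal O}e^h\sigma$ and $w=Z/(Z+\omega)$. Imposing a constraint that excludes $\mu$-mass $y$ changes $\log(Z+\omega)$ by

$$\log(1-wy)=-\sum_{r\ge1}\frac{w^ry^r}{r}.$$

Let $a_r$ be the conditional probability that $r$ independent samples from $\mu$ all violate the $k$-th original constraint. Let $\ell_r$ be the same probability for the linear constraint. These are the respective conditional means of $y^r$. The conditional expectation of the difference in (3) is therefore

$$\sum_{r\ge1}\frac{w^r}{r}(a_r-\ell_r).\tag{4}$$

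**Terms with $r\le r_0$.** By (1),

$$a_r-\ell_r\le\frac{r(r-1)}4\int\langle u,u'\rangle_-\,d\mu^{\otimes2}.$$

The set $\mathcal O$ is independent of $h$, and $\mu=\nu_h$ for $\nu=\sigma(\cdot\mid\mathcal O)$. By the positivity principle, these terms contribute at most $(r_0^2/8)\cdot2\varepsilon'\le1$ to the expectation of (4).

**Terms with $r>r_0$.** Put $m=\mu^{\otimes2}\{|\langle u,u'\rangle|>\rho\}$. By (2) and a union bound over pairs, $a_r\le Br^{-\kappa}+r^2m$. Since $a_r$ is non-increasing in $r$,

$$a_r\le Br^{-\kappa}+BJ^{-\kappa}+J^2m\qquad\text{for all }r .$$

Define

$$\Lambda=\log(1+Z_*/\omega),\qquad I=\iint\mathbf 1\{|\langle u,u'\rangle|>\rho\}\,e^{h(u)+h(u')}\,d\sigma(u)\,d\sigma(u') .$$

Since $r_0\ge2$, we have $\sum_{r>r_0}w^r/r\le w^2\log\frac1{1-w}\le w^2\Lambda$. Also $w^2m\le Z^2m/\omega^2\le I/\omega^2$. Dropping $\ell_r\ge0$, the terms with $r>r_0$ sum to at most

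$$1+\big(BJ^{-\kappa}+J^2\omega^{-2}I\big)\Lambda .\tag{5}$$

Minkowski's inequality and the Gaussian moment generating function give

$$\|I\|_{L^2}\le e^{4s^2}e^{-(2L+3)d},\qquad\|\Lambda\|_{L^2}\le Ld+\|Z_*\|_{L^2}\le Ld+e^{s^2}.$$

By Cauchy–Schwarz, the expectation of (5) is at most

$$1+\big(Be^{-\kappa d}+4e^{4s^2}e^{-d}\big)\big(Ld+e^{s^2}\big),$$

which is at most 2 for large $d$. This proves (3).

**Conclusion.** On the event of Lemma 5(c), Jensen's inequality and $\mathbb Eh=0$ give $\mathbb E_h\log Z_0\ge-L_0d$. Off that event, $\log(Z_0+\omega)\ge-Ld$. Summing (3) over the $K\le2d$ exchanges yields

$$\mathbb E\log(Z_K+\omega)\ge-(L_0+6)d-o(1)\,Ld .$$

If the original constraints have no common solution, then $\log(Z_K+\omega)=-Ld$. In every case $\log(Z_K+\omega)\le Z_*$. Hence

$$\mathbb E\log(Z_K+\omega)\le-Ld\,\pi+e^{s^2/2}.$$

Together these give $\pi\le(L_0+6)/L+o(1)$, uniformly over all systems allowed in (b). The constant $L_0$ does not depend on $L$, and $L$ was arbitrary. The supremum of $\pi$ over these systems therefore tends to zero as $d\to\infty$. ∎

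### A.5 Proof of Lemma 3

Let $\tau=\tau(\alpha)$, and let $g_1,\dots,g_K\in\mathbb R^d$ be independent standard Gaussian vectors. With $\xi\sim\mathcal N(0,1)$, choose $\eta\in(0,\frac12)$ so small that

$$(1-\eta)\,\mathbb E\big(\xi+(1-\eta)\tau\big)_+^2\ge\frac{1+\varepsilon/2}{1+\varepsilon}\,\psi(\alpha).$$

**Many violated constraints.** Consider any set of at least $(1-\eta)K$ indices, with thresholds $(1-\eta)\tau$. Its value of $\Delta$ in Lemma 5 is at least $\max\{(1+\varepsilon/2)d,\ K/4\}$. By Lemma 5(b), for large $d$ these constraints are simultaneously satisfiable with probability at most $e^{-aK}$, where $a=a(\varepsilon)>0$.

Choose $\beta\in(0,\eta]$ with binary entropy at most $a/2$. Then at most $e^{aK/2}$ index sets have size at least $(1-\beta)K$. By a union bound, with probability at least $1-e^{-aK/2}$,

$$\text{every }u\in\mathbb S\text{ has }\langle g_k,u\rangle<(1-\eta)\tau\text{ for more than }\beta K\text{ indices }k.\tag{6}$$

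**The ensemble.** Taking a maximum of linear forms over a fine net of $\mathbb S$ gives a bias-free ReLU network $N$ with $(1-\eta)\|x\|\le N(x)\le\|x\|$. Define

$$f^{(k)}(x)=\begin{cases}\big(\langle g_k,x\rangle-\tau N(x),\ 0,\ -N(x)\big),&k\text{ even},\\ \big(\langle g_k,x\rangle-\tau N(x),\ -N(x),\ 0\big),&k\text{ odd}.\end{cases}$$

These are ReLU networks with first layer $x\mapsto(x,-x,\langle g_k,x\rangle,-\langle g_k,x\rangle)$. They have Gaussian slack $d$, with $G_k=g_k^\top$ and $P=I_d$. Each votes for class 1 along $u\in\mathbb S$ with probability $\Pr(\xi>\tau N(u))\ge\alpha$.

**Disagreement.** Assume (6) and let $\|x_n\|\to\infty$. By compactness it suffices to treat sequences with $x_n/\|x_n\|\to u$. The members counted in (6) vote along $u$ for class 2 if they are even and for class 3 if they are odd. At least $\beta K/2$ of them vote for the same class $c$.

By Lemma 1, $p_c(x_n)\to1$ for those members. For all members of the other parity, of which there are at least $\beta K/2$, we have $p_c(x_n)\to0$. Hence

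$$\liminf_n\operatorname{Var}_q\,p_c(x_n)\ge\beta^2/4 .$$

If $\alpha=\frac12$, we may instead use the two-class networks $f^{(k)}(x)=(\langle g_k,x\rangle,0)$. Applying (6) to $u$ and $-u$ gives the same variance bound.

Finally, each standard metric is at least $\operatorname{Var}_q(p_c)/C$. For class variance this is immediate. For the first metric, it follows from

$$\operatorname{Var}_qp_c\le\mathbb E_qp_c\,(1-\mathbb E_qp_c)\le1-\max_{c'}\mathbb E_qp_{c'} .$$

Mutual information equals $\mathbb E_q\operatorname{KL}(p\,\|\,\mathbb E_qp)$, which is at least $2\operatorname{Var}_qp_c$ by Pinsker's inequality. Predictive entropy is at least mutual information. The lemma follows with $\delta=\beta^2/12$. ∎
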